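# Private Gradient Subspaces Below the Noise Floor: Optimal Captured Energy for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Privatizing a gradient flattens its singular values. This observation led Mulrooney et al. (2026) to replace SVD-based subspaces by random ones in private training. We ask whether the subspace is lost to privacy itself or only to the Gaussian mechanism. For every spectrum $s$ and rank $r$, we show that the least gradient energy a private rank-$r$ projector must give up is, within a universal constant factor,

$$\min_{f\in[0,1]^m,\ \sum f_i=r}\Big\{\sum_{i\le r}s_i^2-\sum_i f_is_i^2+\sigma^2\sum_{i<j}(f_i-f_j)^2\,\frac{s_i+s_j}{s_i-s_j}\Big\},$$

where $\sigma$ is the noise level of the corresponding Gaussian mechanism. No gap, incoherence or distributional assumption is needed, and an analogous formula holds for private PCA. A filtered random projection attains the bound, at the cost of one logarithm when the spectrum is unknown. On some $m\times m$ gradients it captures 99% of the optimal energy, while every post-processing of the privatized gradient captures an $O(\sqrt{r/m})$ fraction.

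## 1 Introduction

Projected optimizers save memory by working with $r$ directions of each $m\times n$ layer gradient. GaLore takes the top singular vectors (Zhao et al., 2024). Under differential privacy (DP), the obvious adaptation adds Gaussian noise before the SVD. Mulrooney et al. (2026) observed that the noisy gradient has a nearly flat spectrum, and their method, DP-GRAPE, uses a random subspace instead.

That observation concerns one mechanism, which releases all $mn$ entries although only $r$ directions are wanted. How much of the gradient can the *best* private subspace capture?

Work on private PCA gives partial answers (Table 1). Dwork et al. (2014) showed that Gaussian noise is nearly optimal for the worst spectrum. Sharper results mostly concern recovery of the top-$r$ eigenspace in the presence of a gap. An optimizer needs less, since any subspace that captures the energy will do.

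**Table 1.** Spectral guarantees for private subspaces.

| Work | Loss | Spectra covered | Sense of optimality |
|---|---|---|---|
| Dwork et al. (2014) | captured variance | all | worst spectrum |
| Mangoubi & Vishnoi (2025), main bound | distance to best approximation | gap $\gtrsim\sigma\sqrt m$ | their mechanism, on examples |
| Yun & Dudeja (2025) | overlap | fixed $r$, limiting gap | exact for one mechanism |
| Düngler & Sanyal (2026) | subspace distance, i.i.d. data | positive gap | spiked model, up to logarithms |
| This paper | captured energy or variance | all, at every rank | every spectrum, up to constants |

Other work exploits incoherence (Hardt & Roth, 2012; d'Orsi & Novikov, 2025; Nguyen et al., 2026) or structure in the individual records (Singhal & Steinke, 2021). We assume neither. Our contributions are as follows.

- We characterize the minimax loss of energy for each spectrum and rank up to a universal constant (Theorem 4.1). To our knowledge, this is new even for $r=1$.
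- We give an efficient mechanism that attains it. When $q$ singular directions are equally good, spreading the output over them reduces the noise term by a factor $q/r$.
- We prove a polynomial separation from every method that chooses its subspace from the privatized gradient, including methods that denoise it first (Proposition 3.1 and Section 5).

Several ingredients come from earlier work. Mangoubi & Vishnoi (2025) analyzed Gaussian privacy noise through complex Dyson Brownian motion. We use a supermartingale of that process, which needs no lower bound on the size of the gap. Privacy from the randomness of a Gaussian sketch goes back to Blocki et al. (2012); see also Hu et al. (2026). Private randomized range finding is due to Hardt & Roth (2012), and Yun & Dudeja (2025) approximate the exponential mechanism by an anisotropic Gaussian. Our lower bound adapts the equivariant Chapman–Robbins method of Wahl (2022) and the excess-risk decomposition of Reiß & Wahl (2020), both from non-private PCA.

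## 2 Background

**Notations & Definitions.** Let $G\in\mathbb R^{m\times n}$, $m\le n$, be a sum of per-sample gradients, each clipped to norm one. Its singular values are $s_1\ge\dots\ge s_m$. Fix $1\le r<m$. A mechanism maps $G$ to a random orthogonal projector $\Pi$ of rank $r$, with *regret*

$$R=\sum_{i\le r}s_i^2-\|\Pi G\|_F^2 .$$

In the *symmetric problem* (PCA), the input is a symmetric matrix $A$ with eigenvalues $s_1\ge\dots\ge s_m$, and $R=\sum_{i\le r}s_i-\operatorname{tr}(\Pi A)$.

We write $X=X_+-X_-$ for positive and negative parts and $a\vee b$ for the maximum. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Differential Privacy.** Two inputs are neighbors if their Frobenius distance is at most one. For $\sigma\ge2$, call $M$ *$\sigma$-private* if its Rényi divergences satisfy

$$D_\alpha\big(M(G)\,\|\,M(G')\big)\le\frac{\alpha}{2\sigma^2}\qquad\text{for all neighbors and all }1<\alpha\le\sigma .$$

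This is truncated concentrated DP (Bun et al., 2018). Adding $\mathcal N(0,\sigma^2)$ to every entry meets it with equality. It implies $(\varepsilon,\delta)$-DP with $\varepsilon=(1+2\log(1/\delta))/\sigma$, and Rényi bounds add under adaptive composition (Mironov, 2017).

**Gradient Projection.** A step along $-\Pi G$ decreases a loss with gradient $G$ at first-order rate $\|\Pi G\|_F^2$. A uniformly random projector captures $(r/m)\|G\|_F^2$ on average.

## 3 Methodology

### 3.1 The Naïve Approach

The following bound limits every method that privatizes the whole gradient first. It is proved in Appendix A.

**Proposition 3.1.** *Let $r\le q\le m/2$ and $G=a\sum_{i\le q}u_ix_i^\top$, where $(u_i)$ and $(x_i)$ are independent uniformly random orthonormal frames. Let $\Xi$ have i.i.d. $\mathcal N(0,1)$ entries. Every rank-$r$ projector computed from $G+\sigma\Xi$ satisfies*

$$\frac{\mathbb E\|\Pi G\|_F^2}{ra^2}\le\frac qm\Big(3+\frac{8a^4}{rn\sigma^4}\Big).$$

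A random subspace achieves $q/m$. So for $a\le\sigma(rn)^{1/4}$, the privatized gradient improves on it by a factor of at most 11.

### 3.2 The Algorithm

The algorithm declines to rank the directions closest to the cutoff. A *window* is an index set $J=\{r-v+1,\dots,r+k\}\subseteq[m]$, with either $v,k\ge1$ or $v=k=0$. Directions above the window are found with Gaussian noise. The remaining $v$ come from a secret random projection, filtered to suppress directions below the window.

For gradients, the algorithm is applied to $A=(GG^\top)^{1/2}$. Throughout, $\tau=10\sigma$, and $Z=(\Xi+\Xi^\top)/2$ for an $m\times m$ standard Gaussian matrix $\Xi$.

> **Algorithm 1: Filtered Random Projection.** Input: $A$, rank $r$, window $(v,k)$.
>
> 1. If $v>k$, run on $-A$ with rank $m-r$ and window $(k,v)$, and return the complementary projector.
> 2. Set $p=r-v$. Let $\hat\Pi$ project onto the top $p$ eigenvectors of $A+\tau Z$, and let the columns of $Q$ be the other eigenvectors. If $v=0$, return $\hat\Pi$.
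> 3. Set $b=s_{r+\lceil k/2\rceil}+\tau\zeta$ with $\zeta\sim\mathcal N(0,1)$.
> 4. Set $A'=Q^\top AQ$, $\eta=\tau\sqrt v$ and $K=I+(bI-A')_+/\eta$.
> 5. Draw a standard Gaussian $P\in\mathbb R^{(m-p)\times5v}$. Let $\Pi'$ project onto the top $v$ left singular vectors of $Y=K^{-1}P$.
> 6. Return $\Pi=\hat\Pi+Q\Pi'Q^\top$.

To score a window, put $\lambda=(s_r+s_{r+1})/2$ and $y_i=|s_i-\lambda|$. Define

$$w(y)=\begin{cases}\lambda y+y^2&\text{for gradients,}\\ y&\text{for the symmetric problem,}\end{cases}\qquad h(y)=\frac{\sigma^2w(y)}{y^2},\quad h(0)=\infty .$$

Then $w$ is increasing and $h$ is nonincreasing. Split $J$ into $J_+$ (indices $\le r$) and $J_-$ (indices $>r$), and split its complement likewise into $O_+$ and $O_-$. With $N=v+k$, let

$$U(J)=\frac kN\sum_{J_+}w(y_i)+\frac vN\sum_{J_-}w(y_j)+\frac{k^2}N\sum_{O_+}h(y_i)+\frac{v^2}N\sum_{O_-}h(y_j)+\sum_{O_+\times O_-}h(y_i\vee y_j).\tag{1}$$

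For the empty window only the last sum is present. If the spectrum is known in advance, we use the window minimizing $U$. Otherwise we choose one privately.

> **Algorithm 2: Window Selection.** Input: $A$, rank $r$, failure probability $\beta$.
>
> 1. Add independent $\mathcal N(0,\tau^2)$ noise to each $s_i$ and sort, giving $\tilde s$. For gradients, replace negative entries by zero. Compute $\tilde\lambda$ and $\tilde y$ from $\tilde s$.
> 2. Set $\xi=4\tau\sqrt{2\log(2m/\beta)}$ and $J_0=\{i:\tilde y_i\le\xi\}$.
> 3. Let $\tilde U(J)$ be (1) evaluated at $\tilde s$, with the terms indexed by $J_0$ deleted. Return a window $J\supseteq J_0$ minimizing $\tilde U$.

### 3.3 Memory Requirements

The algorithms read only the clipped sum $G$. They use $O(m^2)$ additional memory and a constant number of matrix products and spectral decompositions. Their privacy loss is quadratic in $\|G-G'\|_F$, by (3) below. Under flat clipping, the same privacy bound therefore covers running them on all layers.

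## 4 Analyzing the Privacy-Utility Tradeoff

A *profile* is a vector $f\in[0,1]^m$ with $\sum_if_i=r$. Minimizing over profiles that are constant on tied values of $s$, define

$$V_\sigma(s,r)=\min_f\Big\{\sum_{i\le r}s_i^2-\sum_if_is_i^2+\sigma^2\sum_{s_i>s_j}(f_i-f_j)^2\,\frac{s_i+s_j}{s_i-s_j}\Big\}.$$

For the symmetric problem, define instead

$$V_\sigma(s,r)=\min_f\Big\{\sum_{i\le r}s_i-\sum_if_is_i+\sigma^2\sum_{s_i>s_j}\frac{(f_i-f_j)^2}{s_i-s_j}\Big\}.$$

**Theorem 4.1 (Informal).** *In both problems, for every $s$, $r$ and $\sigma\ge2$,*

$$\inf_{M\ \sigma\text{-private}}\ \ \sup_{\text{inputs with spectrum }s}\mathbb E R\ \asymp\ V_\sigma(s,r).$$

*Algorithm 1 attains this with a suitable window. With Algorithm 2, one mechanism is within a logarithmic factor on all spectra, with high probability over the window.*

Theorem B.3 gives the formal statement.

*Remark 1.* The entry $f_i$ is the expected weight of the $i$th singular direction in the output. The first part of $V_\sigma$ is the energy forgone by that choice, and the second is the price of treating two directions differently. Spreading weight from $r$ directions over $q$ multiplies the number of pairs by at most $q/r$ and each squared difference by $(r/q)^2$.

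*Remark 2.* The formula does not involve $n$, although the noise in the privatized gradient has operator norm of order $\sigma\sqrt n$.

*Remark 3.* Under $(\varepsilon,\delta)$-DP with $\varepsilon\le1/2$ and $\delta\le\min(\varepsilon^2,c/m^3)$, the minimax regret lies between $cV_{1/\varepsilon}$ and $C\log^2(1/\delta)V_{1/\varepsilon}$, for universal $c,C>0$.

## 5 Examples

### 5.1 A Plateau

Let $q$ singular values equal $a$ and the rest vanish, with $r\le q\le m/2$. A profile is determined by the difference $u\le r/q$ between its two values. Its cost is $(m-q)[a^2(r-qu)/m+\sigma^2qu^2]$. The choices $u=0$ and $u=r/q$ give an upper bound, and splitting at $u=r/(2q)$ gives a matching lower bound:

$$V_\sigma\asymp\min\{ra^2,\ \sigma^2r^2m/q\}.$$

A good subspace is thus available once $\|G\|_F^2\gg\sigma^2rm$, even if every singular value is far below the noise floor $\sigma\sqrt n$.

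Take $m=n\gg r$, $a=\sigma(rm)^{1/4}$ and $q=\lceil C'\sqrt{rm}\rceil$ for a large constant $C'$. Algorithm 1 captures 99% of the optimal energy in expectation. By Proposition 3.1, any post-processing of the privatized gradient captures at most an $11q/m=O(\sqrt{r/m})$ fraction.

### 5.2 Linear Decay

The gain does not depend on ties. Let $s_i=a(1-i/m)$, with $m\ge3$, $r\le m/2$ and $a\le\sigma m/\sqrt r$. Take $v=r$ and $k=\lceil m\sigma\sqrt{r\log m}/a\rceil$. Then

$$U(J)\lesssim \frac{a^2rk}{m}+\frac{\sigma^2r^2m\log m}{k}.$$

The fraction of the optimal energy lost is therefore $O(\sigma\sqrt{r\log m}/a)$, a bound that holds trivially if $k>m-r$. The dimension enters only through a logarithm.

### 5.3 Rank One

For $r=1$ and $j>1$ we have $y_j\asymp s_1-s_j$ and $\lambda+y_j\asymp s_1$. Since $V_\sigma\asymp\min_JU(J)$, every nonzero spectrum satisfies

$$V_\sigma(s,1)\asymp\min_{1\le q\le m}\ \frac1q\Big[\sum_{i\le q}(s_1^2-s_i^2)+\sigma^2\sum_{j>q}\frac{s_1}{s_1-s_j}\Big].$$

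## 6 Conclusion

A flat privatized spectrum does not imply that a random subspace is the best private choice. The best choice loses energy of order $V_\sigma(s,r)$, and a filtered random projection finds it.

The results concern one subspace selection by a mechanism that sees the data through the clipped sum. We ran no experiments, did not optimize constants, and make no claim about final training accuracy. Whether the logarithm for unknown spectra is necessary remains open.

## A The Naïve Approach: Proof of Proposition 3.1

Rescale so that $\sigma=1$. Fix $i$ and condition on all other frame vectors. Then $u=u_i$ and $x=x_i$ are independent uniform unit vectors in subspaces of dimensions $m'\ge m/2$ and $n'\ge n/2$. The projector is a possibly randomized function of $X=aux^\top+\Xi$.

Compare the law of $(u,X)$ with the null law of $(u,\Xi)$. With $x'$ an independent copy of $x$,

$$\mathrm{KL}\le D_2=\log\mathbb E e^{a^2\langle x,x'\rangle}\le a^4/(2n').$$

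Under the null law, $\Pi$ is independent of $u$. Write a standard Gaussian vector in the subspace of $u$ as $g=\|g\|u$. Jensen's inequality in $\|g\|^2$ gives

$$\mathbb E_{\rm null}\,e^{m'u^\top\Pi u/4}\le\mathbb E e^{g^\top\Pi g/4}\le2^{r/2}.$$

By the Donsker–Varadhan inequality, $\frac{m'}4\mathbb E u^\top\Pi u\le\frac{a^4}{2n'}+\frac r2\log2$. Hence $\mathbb E u^\top\Pi u\le(3r+8a^4/n)/m$. Sum over $i$, using $\|\Pi G\|_F^2=a^2\sum_iu_i^\top\Pi u_i$. ∎

## B Privacy and Utility Analysis

**Notations and Lemmas.** We use the Weyl, Hoffman–Wielandt and Cauchy interlacing inequalities, together with the following facts.

- **(F1)** $\|(GG^\top)^{1/2}-(G'G'^\top)^{1/2}\|_F\le\sqrt2\|G-G'\|_F$ (Araki & Yamagami, 1981). The map $X\mapsto X_+$ is 1-Lipschitz in Frobenius norm, being the projection onto a convex cone.
- **(F2)** $\mathbb E\|Z\|_{\rm op}^2\lesssim m$. For a $v\times N'$ standard Gaussian matrix $X$ with $N'\ge5v$, the $v$th singular value satisfies $\mathbb E\,s_v(X)^{-2}\lesssim1/N'$. This follows by integrating the tail bound in Halko et al. (2011, Proposition 10.4).
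- **(F3)** The eigenvalues of Hermitian Brownian motion with unit-variance entries, started from distinct values, never collide. They solve $dx_i=d\beta_i+\sum_{j\ne i}(x_i-x_j)^{-1}dt$, with independent standard Brownian motions $\beta_i$ (Anderson et al., 2010, §4.3).

For a profile $f$, let $e_i=1-f_i$ for $i\le r$ and $e_i=f_i$ for $i>r$. Define $\kappa(y)=\min\{w(y),h(y)\}$ and

$$L(f)=\sum_iw(y_i)e_i,\qquad W(f)=L(f)+\sum_{i<j}(f_i-f_j)^2\kappa(y_i\vee y_j).$$

Note that $\kappa=w$ on $[0,\sigma]$ and $\kappa=h$ on $[\sigma,\infty)$.

Let $f$ be the diagonal of $\Pi$ in the eigenbasis of $A$. Because $\sum f_i=r$, the regret is $\sum_i|s_i^2-\lambda^2|e_i$ for gradients and $\sum_iy_ie_i$ in the symmetric problem. For gradients, $s_i+\lambda$ is within a factor two of $\lambda+y_i$. So in both problems

$$L(f)/2\le R\le2L(f).\tag{2}$$

Let $\Phi_p(X)$ be the sum of the $p$ largest eigenvalues of $X$. It is convex in $X$.

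**Lemma B.1.** *If a symmetric matrix $B$ has eigenvalues $b_1\ge\dots\ge b_m$ with $b_p>b_{p+1}$, then for every $t\ge0$,*

$$\mathbb E\,\Phi_p(B+\sqrt t\,Z)\le\Phi_p(B)+tH(b),\qquad H(x)=\sum_{i\le p<j}\frac1{x_i-x_j}.$$

*Proof.* By continuity, assume the $b_i$ are distinct. Add an independent imaginary antisymmetric Gaussian part to $\sqrt t\,Z$, making it Hermitian Brownian motion at time $t$. By Jensen's inequality this can only increase the left side. By (F3), the drift of $\sum_{i\le p}x_i$ is $H(x)$.

The Vandermonde polynomial $\Psi=\prod_{i<j}(x_i-x_j)$ is harmonic, so the generator in (F3) maps $F$ to $\nabla^2(\Psi F)/(2\Psi)$. The function $\Psi H=\sum_{i\le p}\partial_i\Psi$ is also harmonic. Thus $H(x(t))$ is a nonnegative local martingale, and $\mathbb E H(x(t))\le H(b)$. Integrate over time. ∎

**Lemma B.2.** *For every profile $f$ there is a window $J\supseteq S_0=\{i:y_i\le\sigma\}$ with $U(J)\lesssim W(f)$.*

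*Proof.* Since $y_r=y_{r+1}=\min_iy_i$, the set $S_0$ is a window. Grow it to $[m]$ through windows, each time adding an index of least $y$. If $S_0$ is empty, the first step adds both $r$ and $r+1$. Let $S$, with parameters $(v,k)$, be the first window in this chain satisfying

$$\sum_{i\notin S}e_i\le\tfrac18\big(\min(v,k)\vee1\big).$$

If $S$ is empty, all $y_i>\sigma$, and $f_i-f_j\ge3/4$ for $i\le r<j$. Then $U(\emptyset)\le2W(f)$.

Otherwise assume $v\le k$. The other case follows by reversing the indices and replacing $f$ by $1-f$. Put $\theta=v/N\le1/2$. The mean $\bar f$ of $f$ on $S$ satisfies $|\bar f-\theta|\le\theta/8$.

Let $c_i=1$ for $i\le r$ and $c_i=\theta$ for $i>r$. Call $i$ *bad* if $e_i\ge c_i/4$, and *good* otherwise. Then

$$\sum_{i\text{ bad}}c_iw(y_i)\le4L(f),$$

and every good index has $|f_i-\bar f|\ge c_i/8$.

Let $D_i=\sum_{j\in S}(f_i-f_j)^2\kappa(y_i\vee y_j)$, so that $\sum_iD_i\le2W(f)$. An index $i\notin S$ has $y_i>\sigma$ and $y_i\ge\max_Sy$. Jensen's inequality therefore gives

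$$Nc_i^2h(y_i)\le64D_i\qquad\text{for good }i\notin S.$$

We next show $\sum_{i\in S}c_iw(y_i)\lesssim W(f)$.

- If $S=S_0$, then $\kappa=w$ on $S$. Each good $i\in S$ has $64D_i\ge Nc_i^2w(y_i)\ge c_iw(y_i)$. The bad indices were bounded above.
- If $S\ne S_0$, put $t=\max_Sy$. The preceding window failed the test, and all indices outside it have $y_i\ge t$. So $L(f)\ge vw(t)/16$, whereas $\sum_Sc_iw(y_i)\le2vw(t)$.

Now add all bad indices to $S$. This adds at most $v/2$ indices $\le r$ and at most $N/2\le k$ indices $>r$. Evaluate (1) on the enlarged set. The coefficients are $O(c_i)$ in the first two sums and $O(Nc_i^2)$ in the next two, so these four sums are $O(W(f))$. So is the last, because good pairs $i\le r<j$ have $f_i-f_j\ge5/8$.

Finally, replace the enlarged set by the window with the same counts on each side. On each side, the sorted values of $y$ inside can only decrease and those outside can only increase. By the monotonicity of $w$ and $h$, (1) does not increase. The resulting window contains $S$. ∎

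**Theorem B.3 (Formal version of Theorem 4.1).** *There are universal $c,C>0$ such that the following hold in both problems, for all $1\le r<m$ and $\sigma\ge2$.*

1. *Algorithm 1 is $\sigma$-private on all inputs, whether its window is fixed or chosen by Algorithm 2.*
2. *With window $J$, it has $\mathbb ER\le CU(J)$. Moreover, $\min_JU(J)\asymp V_\sigma(s,r)$.*
3. *For every $s$, every $\sigma$-private mechanism has $\mathbb ER\ge cV_\sigma(s,r)$ on some input with spectrum $s$. So does every $(1/\sigma,\delta)$-DP mechanism with $\delta\le\min(\sigma^{-2},cm^{-3})$.*
4. *On every input, with probability at least $1-\beta$, Algorithm 2 returns a window with $U(J)\le C\log(2m/\beta)V_\sigma(s,r)$.*

*Proof.*

### Privacy guarantee

Let $A,\tilde A$ come from neighboring inputs at distance $d_0\le1$. By (F1), $d=\|A-\tilde A\|_F\le\sqrt2d_0$. The releases $A+\tau Z$, $b$ and $\tilde s$ each cost at most $\alpha d^2/(2\tau^2)$.

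Fix these releases. The two filters satisfy $K,\tilde K\succeq I$ and $\|K-\tilde K\|_F\le d/\eta$. Multiplying by $K$ turns the two laws of a column of $Y$ into $\mathcal N(0,I)$ and $\mathcal N(0,(F^\top F)^{-1})$, where $F=\tilde KK^{-1}$.

Since $\|F-I\|_F\le d/\eta\le1$, the eigenvalues $1+x_i$ of $F^\top F$ satisfy $\|x\|_2\le3d/\eta$. In particular, $\alpha|x_i|\le1/2$ for $\alpha\le\sigma$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the divergence per column is

$$\sum_i\Big[-\frac12\log(1+x_i)-\frac{\log(1-(\alpha-1)x_i)}{2(\alpha-1)}\Big]\le\frac\alpha2\|x\|_2^2 .$$

The $5v$ columns cost at most $45\alpha d^2/(2\tau^2)$. The output is a function of the releases and $Y$, so

$$D_\alpha\le\frac{48\,\alpha d^2}{2\tau^2}\le\frac{\alpha d_0^2}{2\sigma^2}.\tag{3}$$

This proves part 1.

### Utility guarantee

Assume $U(J)<\infty$. For $\gamma\in\{1,2\}$, let $L_\gamma$ and $U_\gamma$ denote $L$ and $U$ with $w(y)=y^\gamma$. Both are linear in $w$, so by (2) it suffices to prove $\mathbb EL_\gamma\lesssim U_\gamma(J)$.

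The algorithm commutes with shifts of $A$, so we may take $\lambda=0$. Then

$$L_\gamma(A,\Pi)=\operatorname{tr}\big((I-\Pi)A_+^\gamma\big)+\operatorname{tr}\big(\Pi A_-^\gamma\big),$$

and we use this formula for other symmetric matrices too. The reflection in step 1 preserves $L_\gamma$ and $U_\gamma$, so assume $v\le k$.

*The Gaussian stage.* Put $\rho=\tau\|Z\|_{\rm op}$, $\bar p=\min(p,m-p)$, and

$$\mathcal E_1=\Phi_p(A)-\operatorname{tr}(A\hat\Pi),\qquad\mathcal E_2=\bar p\rho^2 .$$

We claim $\mathbb E\mathcal E_\gamma\lesssim U_\gamma(J)$. Both errors vanish if $p=0$. For $\gamma=2$, use (F2) and $U_2(J)\ge\sigma^2p(m-p)/4$.

For $\gamma=1$, writing $A=2(A+\tau Z)-(A+2\tau Z)$ gives

$$\operatorname{tr}(A\hat\Pi)\ge2\Phi_p(A+\tau Z)-\Phi_p(A+2\tau Z).$$

By Jensen's inequality, $\mathbb E\mathcal E_1\le\mathbb E\Phi_p(A+2\tau Z)-\Phi_p(A)$. Let $B$ be $A$ with the eigenvalues indexed by $J_+$ set to zero. Then $A-B\succeq0$ has trace $\sum_{J_+}y_i$, and $\Phi_p(B)=\Phi_p(A)$. Lemma B.1 gives

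$$\mathbb E\mathcal E_1\le\sum_{J_+}y_i+4\tau^2\Big(N\sum_{O_+}\frac1{y_i}+\sum_{O_+\times O_-}\frac1{y_i+y_j}\Big)\lesssim U_1(J).$$

*Passing to $A'$.* Let $s'_{p+1}\ge\dots\ge s'_m$ be the eigenvalues of $A'$, and put $d_j=s'_j-s_j$. Let $A''$ be the compression of $A$ to the range of $\hat\Pi$.

Interlacing gives $d_j\ge0$, and taking traces gives $\sum_jd_j=\mathcal E_1$. By Weyl's inequality, $d_j\le2\rho$, and the $i$th eigenvalue of $A''$ is at least $s_i-2\rho$. Hence $\mathcal E_1\le2\bar p\rho$ and

$$\sum_jd_j^\gamma\le4\mathcal E_\gamma .$$

Setting $\Pi'=0$ when $v=0$, we also have

$$L_\gamma(A,\Pi)\lesssim\mathcal E_\gamma+L_\gamma(A',\Pi').\tag{4}$$

For $\gamma=1$, this holds because $L_1(A,\Pi)=\mathcal E_1+\sum_{J_+}s_i-\operatorname{tr}(A'\Pi')$ and $\sum_{J_+}s_i\le\operatorname{tr}A'_+$.

For $\gamma=2$, note that $\sqrt{L_2(A,\Pi)}=\|A_+-\Pi A\|_F$ is 2-Lipschitz in $A$. The off-diagonal block $\hat\Pi AQ=-\tau\hat\Pi ZQ$ has squared Frobenius norm at most $\mathcal E_2$. After deleting it and its transpose, the loss is $\|A''_-\|_F^2+L_2(A',\Pi')$. By interlacing, $A''$ has at most $\bar p$ negative eigenvalues, and each is at least $-2\rho$. This proves (4).

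*The filtered stage.* Work in the eigenbasis of $A'$ and put $z_j=(s'_j)_-$. Then

$$L_\gamma(A',\Pi')\le2\sum_{J_+}y_i^\gamma+2\sum_jd_j^\gamma+\sum_jz_j^\gamma\Pi'_{jj}.$$

Only the last sum remains to be bounded, and it vanishes if $v=0$. Otherwise, condition on $Z$ and put $\theta=v/N$ and $t=y_{r+\lceil k/2\rceil}$. At least half of $J_-$ has $y_j\ge t$. So the indices with $z_j\le2t$ contribute at most

$$v(2t)^\gamma\lesssim\theta\sum_{J_-}y_j^\gamma .$$

Since $b=-t+\tau\zeta$ and $\eta\ge\tau$, the $j$th diagonal entry of $K^{-1}$ is within a factor $\omega=1+|\zeta|$ of

$$a_j=\big(1+(z_j-t)_+/\eta\big)^{-1}.$$

The first $q=v+\lceil k/2\rceil\ge N/2$ rows have $a_j=1$. Let $P_0$ be these rows of $P$, so that $s_v(Y)\ge s_v(P_0)/\omega$. Up to transposition, $P_0$ contains a $v\times\max(q,5v)$ submatrix. By (F2), $\mathbb Es_v(P_0)^{-2}\lesssim1/N$.

If $z_j>2t$, then row $P_j$ is independent of $P_0$, and $a_j\le\min(1,2\eta/z_j)$. Since $\Pi'\preceq YY^\top/s_v(Y)^2$,

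$$\mathbb E\Pi'_{jj}\le a_j^2\;\mathbb E\omega^4\;\mathbb E\|P_j\|^2\;\mathbb Es_v(P_0)^{-2}\lesssim\theta\min(1,\eta^2/z_j^2).$$

Only indices $j>r$ can have $z_j>0$, and they satisfy $y_j-d_j\le z_j\le y_j$. Their contributions are, up to constants, at most:

- $\theta y_j^\gamma$, if $j\in J_-$;
- $\theta\eta^2y_j^{\gamma-2}=100(v^2/N)\sigma^2y_j^{\gamma-2}$, if $j\in O_-$ and $z_j\ge y_j/2$;
- $d_j^\gamma$, if $j\in O_-$ and $z_j<y_j/2$, since then $z_j\le d_j$.

Summing and averaging over $Z$ gives $\mathbb EL_\gamma\lesssim U_\gamma(J)$. Hence $\mathbb ER\lesssim U(J)$.

### Lower bound

Replace a mechanism $M$ by $G\mapsto O^\top M(OGO'^\top)O$, with independent Haar orthogonal $O,O'$. In the symmetric problem take $O'=O$. This preserves all the privacy bounds considered here. The new mechanism is equivariant, and its expected regret is the average of that of $M$ over inputs with spectrum $s$.

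Take the diagonal input. Invariance under sign changes gives $\mathbb E\Pi=\operatorname{diag}(\pi)$ for a profile $\pi$. Since $\Pi^2=\Pi$,

$$\sum_{j\ne i}\mathbb E\Pi_{ij}^2=\mathbb E[\Pi_{ii}(1-\Pi_{ii})]\le e_i(\pi).\tag{5}$$

Fix $i<j$ and put $\Delta=s_i-s_j$. Rotate the input on both sides by an angle $\phi$ in the $(i,j)$ plane. The input moves by $\sqrt2\Delta\sin\phi$, and the mean of $\Pi_{ij}$ moves from zero to $\pm(\pi_i-\pi_j)\sin\phi\cos\phi$. By Cauchy–Schwarz,

$$(\pi_i-\pi_j)^2\sin^2\phi\cos^2\phi\le(e^{D_2}-1)\,\mathbb E\Pi_{ij}^2,\tag{6}$$

where $D_2$ is the divergence of the rotated output law from the original one.

Choose $\sin\phi=1/(\sqrt2(1\vee\Delta))$. The inputs are then neighbors, so $e^{D_2}-1\le2/\sigma^2$ and

$$(\pi_i-\pi_j)^2\le8\sigma^{-2}(1\vee\Delta)^2\,\mathbb E\Pi_{ij}^2 .\tag{7}$$

Because $\Delta\le2(y_i\vee y_j)$, this implies

$$(\pi_i-\pi_j)^2\kappa(y_i\vee y_j)\le32\big(w(y_i)+w(y_j)\big)\mathbb E\Pi_{ij}^2 .$$

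Summing over pairs and applying (5) and (2) gives

$$W(\pi)\le33L(\pi)\le66\,\mathbb ER.\tag{8}$$

Now suppose instead that $M$ is $(\varepsilon,\delta)$-DP, with $\varepsilon=1/\sigma$ and $\delta\le\varepsilon^2$. The two output densities satisfy $|\mu-\mu'|\le2\varepsilon\mu+g$, where

$$g=(\mu-e^\varepsilon\mu')_++(\mu'-e^\varepsilon\mu)_+\le\mu+\mu',\qquad\int g\le2\delta .$$

So the mean of $\Pi_{ij}$ moves by at most

$$2\varepsilon\,\mathbb E|\Pi_{ij}|+\sqrt{2\delta\,(\mathbb E\Pi_{ij}^2+\mathbb E'\Pi_{ij}^2)}.$$

Equivariance gives $\mathbb E'\Pi_{ij}^2\le2\mathbb E\Pi_{ij}^2+2\sin^2\phi\cos^2\phi$. Thus (7) holds up to a constant factor and an additive $O(\delta)$, and

$$W(\pi)\lesssim L(\pi)+\delta m^2\max_i\kappa(y_i).$$

Inspection of (1) shows $\kappa(y_i)\le mU(J)$ for every $i$ and $J$. By Lemma B.2, the last term is $O(\delta m^3W(\pi))$. For $\delta\le cm^{-3}$ it is absorbed into the left side, and again $W(\pi)\lesssim\mathbb ER$.

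### Identifying the rate

Let $U^*=\min_JU(J)$ and $W^*=\min_fW(f)$. We show

$$U^*\lesssim W^*\lesssim V_\sigma\lesssim U^*.$$

The first inequality is Lemma B.2.

For the second, take $s_i>s_j$ and $y=y_i\vee y_j\ge\Delta/2$. In the symmetric problem, $\kappa(y)\le2\sigma^2/\Delta$. For gradients, $\lambda\le s_i+y$ gives

$$\kappa(y)\le\sigma^2(1+\lambda/y)\le4\sigma^2(s_i+s_j)/\Delta .$$

Together with the comparison in (2), this yields $W^*\le4V_\sigma$.

For the third, symmetrize Algorithm 1 with its best window. Insert (3) into (6) and let $\phi\to0$:

$$\sigma^2(\pi_i-\pi_j)^2\le2\Delta^2\,\mathbb E\Pi_{ij}^2 .$$

In particular, $\pi$ is constant on ties. For gradients, the $(i,j)$ penalty in $V_\sigma$ at $f=\pi$ is at most

$$2(s_i^2-s_j^2)\mathbb E\Pi_{ij}^2\le2\big(|s_i^2-\lambda^2|+|s_j^2-\lambda^2|\big)\mathbb E\Pi_{ij}^2 .$$

By (5), these penalties sum to at most $2\mathbb ER$. The symmetric case is the same with first powers. Hence $V_\sigma\le3\mathbb ER\lesssim U^*$. With the utility guarantee and the lower bound, this proves parts 2 and 3.

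### Unknown spectrum

With probability at least $1-\beta$, $\|\tilde s-s\|_\infty\le\xi/4$. Assume this event, so that $|\tilde\lambda-\lambda|\le\xi/4$ and $|\tilde y_i-y_i|\le\xi/2$.

Inside $J_0$ we have $y_i\le2\xi$. Outside it, $y_i\ge\xi/2$ and $y_i\asymp\tilde y_i$, and for gradients also $\lambda+y_i\asymp\tilde\lambda+\tilde y_i$. So for $J\supseteq J_0$, with $\theta_J=|J_+|/|J|$,

$$U(J)\asymp\tilde U(J)+T(\theta_J),\qquad T(\theta)=(1-\theta)\sum_{(J_0)_+}w(y_i)+\theta\sum_{(J_0)_-}w(y_j).$$

The term $T$ is absent if $J_0$ is empty. Otherwise,

$$|J_0|(\theta_J-\theta_{J_0})=(1-\theta_J)|J_+\setminus J_0|-\theta_J|J_-\setminus J_0|.$$

We have $w(y_i)\le w(2\xi)$ inside $J_0$ and $w(y_i)\ge w(2\xi)/16$ outside it. It follows that $|T(\theta_J)-T(\theta_{J_0})|\lesssim\tilde U(J)$, and so

$$U(J)\asymp\tilde U(J)+T(\theta_{J_0}).$$

The last term does not depend on $J$. Algorithm 2 therefore minimizes $U$, up to a constant, among windows containing $J_0$.

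Apply Lemma B.2 with $2\xi$ in place of $\sigma$, indicating the noise level by a subscript. It gives a window $J\supseteq\{i:y_i\le2\xi\}\supseteq J_0$ with

$$U_\sigma(J)\le U_{2\xi}(J)\lesssim W^*_{2\xi}\le(2\xi/\sigma)^2\,W^*_\sigma\lesssim\log(2m/\beta)\,V_\sigma(s,r).$$

This proves part 4. ∎
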